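\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\ftwo}{\mathbb{F}_2}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}

\begin{document}
\title{Sharp super-polynomial rates for the median of randomized nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hat\mu$ estimate the integral of an analytic function on $[0,1]$ from a net of $n=2^m$ points under random linear scrambling. Pan and Owen proved that the median of $\hat\mu$ has error $O(n^{-c\log n})$ for every $c<c_*=3\log(2)/\pi^2$. We show that the error is at most $n^{-c_*(\log n+\log\log n)+O(1)}$, which goes past the endpoint $c=c_*$, and that both terms of the exponent are sharp in the worst case. More generally, we find the worst case root mean squared error of the median of $2k-1$ replicates on analytic and Gevrey classes, for all $k$, up to a fixed power of $n$. It has leading constant $c_*$ if and only if $\liminf k/m\ge 12\log(2)^2/\pi^2\approx0.584$. The upper bounds extend to every dimension.
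\end{abstract}

\section{Introduction}

This paper determines the accuracy of the median-of-means in one dimensional randomized quasi-Monte Carlo sampling of smooth functions. Let $\hat\mu$ estimate $\mu=\int_0^1f(x)\rd x$ from a base $2$ net of $n=2^m$ points, randomized by the linear scramble of \cite{mato} and a digital shift. Write $\med(\hat\mu)$ for a median of its distribution, $\hat\mu^{(k)}$ for the median of $2k-1$ independent copies, and $\lambda=3\log(2)^2/\pi^2$. The main theorem of \cite{po1} gives
$$|\med(\hat\mu)-\mu|\le2^{-\lambda m^2+\sqrt{2\lambda}\,m\log_2m+O(m)}$$
for analytic $f$ with $|f^{(r)}(1/2)|\le A\alpha^rr!$ and $\alpha<2$. We prove that
\begin{equation}\label{eq:headline}
|\med(\hat\mu)-\mu|\le2^{-\lambda m^2-\lambda m\log_2m+O(m)}
\end{equation}
for every $f$ analytic on $[0,1]$. We also prove that neither of the two leading terms can be improved uniformly over their class. In particular their constant $\lambda$ is optimal.

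The same results cover the sample median. \cite{po1} bound the root mean squared error (RMSE) of $\hat\mu^{(k)}$ by $2^{-\lambda m^2k/(k+4\lambda m)+O(m\log m)}$, and they take $k=\Omega(m^2)$ to reach $2^{-\lambda m^2+O(m\log m)}$. We find that $k=\lceil4\lambda m\rceil$ is enough, a value at which their bound has half of the true exponent. No smaller multiple of $m$ suffices.

The bound~\eqref{eq:headline} is not available from concentration of $\hat\mu$. In the worst case a single estimate has an error above $2^{-\lambda m^2+\lambda m\log_2m-O(m)}$ at least half of the time. Our proof compares two exponentially small probabilities. One is the chance that the large terms of the error have dependent signs, which is the only way that they can shift the median. The other is the chance that there are no large terms at all. We show that the second is the greater.

Several earlier works are close to this one. \cite{suzu} proves the existence of digital nets with super-polynomial accuracy. \cite{po2} extend the median result to all analytic functions on $[0,1]^s$, with error $2^{-\lambda m^2/s+O(m\log m)}$ and again $k=\Omega(m^2)$. \cite{gsm} study medians in weighted spaces, including spaces of infinitely smooth functions. \cite{pan} splits the error into a nearly symmetric sum over about $m2^m$ Walsh indices and a remainder, in order to justify quantile based confidence intervals. We use that splitting, and his bound for the remainder already has the order in~\eqref{eq:headline}. To locate the median one also needs a lower bound on the probability that the sum is empty. For this we use a device of \cite{yz} and \cite{sagl}, who improve the Gilbert--Varshamov bound for linear codes. They withhold one parity check, show that the remaining low weight words are linearly independent, and remove all of them with the last check.

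Section~\ref{sec:notation} sets up notation and counts the Walsh coefficients of a given size. Section~\ref{sec:symmetry} explains where the union bound stops and how symmetry gets past that point. Section~\ref{sec:upper} has the upper bound, Theorem~\ref{thm:upper}, for all $k$ and all dimensions. Section~\ref{sec:lower} has the matching lower bound, Theorem~\ref{thm:lower}. The longer proofs are in three appendices.

A few remarks on scope are in order. The lower bounds are for dimension one only, and they are worst case bounds in which the integrand may depend on $m$ and $k$. The results are asymptotic, with constants that we have not tried to make small. Finally, $n$ counts the points in one replicate. Our formula shows that once $k$ is of order $m$, further effort is better spent on $n$ than on $k$.

\section{Notation and background}\label{sec:notation}

Fix integers $s\ge1$ and $t\ge0$ and reals $\alpha,\gamma>0$. The letter $C$ and all implied constants depend only on these four numbers, and never on $k$. Every statement is for $m$ above a threshold depending on the same numbers. We write $[m]=\{1,\dots,m\}$ and
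$$\lambda_s=\lambda/s,\qquad m_0=m-(s\gamma-\tfrac12)\log_2m,\qquad N_0=\lambda_sm(2m_0-m).$$
Note that $N_0=\lambda_sm_0^2+O(\log^2m)$.

Let $\cf$ be the set of $f\in C^\infty[0,1]^s$ whose partial derivatives of total order $r$ are bounded in absolute value by $\alpha^r(r!)^\gamma$, for all $r\ge1$. By Cauchy's estimates, a function analytic on $[0,1]^s$ is a multiple of a member of $\cf$ for $\gamma=1$ and some $\alpha$. When $s=\gamma=1$ and $\alpha<2$, all members of $\cf$ satisfy the hypothesis of \cite{po1}.

Take a digital $(t,m,s)$-net in base $2$ with nonsingular $m\times m$ generator matrices. Multiply each of them on the left by an independent $\infty\times m$ lower triangular matrix with ones on the diagonal and independent fair bits below it. Let $M_{j\ell}\in\ftwo^m$ be row $\ell$ of the $j$'th product, and let $D_{j\ell}$ be further independent fair bits. For $i\in\ftwo^m$, digit $\ell$ of coordinate $j$ of the point $x_i$ is $M_{j\ell}\cdot i+D_{j\ell}$ modulo $2$. The error is
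$$X_f=\hat\mu-\mu=\frac1n\sum_if(x_i)-\int_{[0,1]^s}f(x)\rd x.$$
We put $e_k(f)=(\e|\hat\mu^{(k)}-\mu|^2)^{1/2}$ for $k\in\natu$ and $e_\infty(f)=|\med(\hat\mu)-\mu|$. If the median is not unique, our results hold for every choice.

The finite sets $L\subset[s]\times\natu$ form a vector space over $\ftwo$ under symmetric difference, which we write as $+$. Define
$$\|L\|_1=\sum_{(j,\ell)\in L}\ell,\qquad M_L=\sum_{(j,\ell)\in L}M_{j\ell},\qquad S_L=\prod_{(j,\ell)\in L}(-1)^{D_{j\ell}}.$$
The dual net is $W=\{L\mid M_L=0\}$ and the \emph{tail} of $L$ is $L^+=\{(j,\ell)\in L\mid\ell>m\}$.

Linearly independent sets have independent uniform signs $S_L$. Sets with linearly independent tails have independent uniform vectors $M_L$, even given all rows with $\ell\le m$. For every $L\ne\varnothing$ we have $\Pr(L\in W)\le2^{t+s-m}$ \citep[Corollary 1]{po2}. We set $C_0=2^{t+s}+2$.

The Walsh coefficient $\hat f(L)$ is the integral of $f$ against $-1$ raised to the sum of the digits indexed by $L$. By \cite{yosh}, in the form given in \citet[Lemma 2]{po2},
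\begin{equation}\label{eq:walsh}
|\hat f(L)|\le2^{-\|L\|_1}\alpha^{|L|}(|L|!)^\gamma\qquad(f\in\cf,\ L\ne\varnothing).
\end{equation}
Theorem 1 of the latter paper gives
\begin{equation}\label{eq:decomp}
X_f=\sum_{L\in W,\,L\ne\varnothing}S_L\hat f(L).
\end{equation}

The sets that matter have $|L|$ of order $m$, so the factorial in~\eqref{eq:walsh} acts like a shift of the digits. We therefore put $v=\lceil\gamma\log_2m\rceil$ and
$$w(L)=\sum_{(j,\ell)\in L}\max(\ell-v,0),\qquad Q(N)=\{L\mid w(L)\le N\},\qquad\nu(N)=\frac{|Q(N)|}{2^m}.$$

\begin{lemma}\label{lem:count}
For $y\ge0$, $\tau>0$ and real $N$ and $x$,
\begin{align}
\nu(\lambda_sy^2)&\asymp2^{y-m_0}\sqrt{m/(1+y)},\label{eq:nu1}\\
\nu(N)&\le C\sqrt{m/\tau}\;2^{-m_0+\tau/2+N/(2\lambda_s\tau)},\label{eq:nu2}\\
\nu(N_0+x)&\le C\,2^{x/(2\lambda_sm)}.\label{eq:nu3}
\end{align}
\end{lemma}
\begin{proof}
Let $q(N)$ count the sets with $\|L\|_1\le N$. It is asymptotic to a positive constant times $N^{-1/4}\exp(\pi\sqrt{sN/3})$ by \citet[Corollary 4]{po2}. Thus $q(\lambda_sy^2)\asymp2^y/\sqrt{1+y}$. Since $|Q(N)|=2^{sv}q(N)$ and $2^{sv}\asymp m^{s\gamma}$, we get~\eqref{eq:nu1}.

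Inequality~\eqref{eq:nu2} is trivial for $N<0$. For $N=\lambda_sy^2$, write $y=\tau/2+y^2/(2\tau)-(y-\tau)^2/(2\tau)$. Considering $y\ge\tau/2$ and $y<\tau/2$ separately shows that $\sqrt{\tau/(1+y)}\le C2^{(y-\tau)^2/(2\tau)}$, and~\eqref{eq:nu2} follows. Its case $\tau=m$ is~\eqref{eq:nu3}.
\end{proof}

\begin{lemma}\label{lem:tail}
Suppose that $|a_L|\le2^{-w(L)+O(m+|L|^2/m)}$. Then for some constant $C_1\ge1$,
\begin{equation}\label{eq:tail}
\sum_{L\notin Q(N)}|a_L|\le2^{-N+C_1m}\qquad\text{for all real }N\le m^2.
\end{equation}
This applies to $a_L=\hat f(L)\one\{L\ne\varnothing\}$, uniformly in $f\in\cf$.
\end{lemma}
\begin{proof}
We have $|L|\le sv+\sqrt{2sw(L)}$, and $|Q(i)|\le2^{O(m+i/m)}$ for $i\ge0$ by~\eqref{eq:nu3}. So the sets with $w(L)=i$ contribute at most $2^{Cm-i(1-C/m)}$. Summing over the nonnegative integers $i>N$ gives~\eqref{eq:tail}. For the last claim put $r=|L|$ in~\eqref{eq:walsh} and use
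$$(r!)^\gamma\le m^{\gamma r}(r/m)^{\gamma r}\le2^{vr+\gamma r^2/m},\qquad r\le m+r^2/m,\qquad\|L\|_1-vr\ge w(L)-sv^2.\qedhere$$
\end{proof}

\section{A bottleneck and a way past it}\label{sec:symmetry}

By~\eqref{eq:decomp} and~\eqref{eq:tail}, a large error requires a nonempty set in $W\cap Q(N)$. The union bound then gives
\begin{equation}\label{eq:union}
\Pr(|X_f|>2^{-N+C_1m})\le C_0\nu(N)\qquad(f\in\cf,\ N\le m^2).
\end{equation}
This says nothing beyond $N=N_0+O(m)$, where $\nu(N)$ reaches one. For the median, however, it is enough that large errors of each sign have probability below $1/2$. That remains true until $\nu(N)$ is of order $m$, because $Q(N)$ has few linear relations. Put $N^*=\lambda_sm^2+m^{3/2}$.

\begin{lemma}\label{lem:relations}
There is a constant $\epsilon\in(0,0.08]$ such that, for $N\le N^*$ and every $K$, at most $2^{1.92m}$ triples in $Q(N)^3$ have sum $K$, and at most $2^{(1-\epsilon)m}$ members of $Q(N)$ have tail $K$.
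\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:relations}.
\end{proof}

\begin{lemma}\label{lem:symmetry}
There is a constant $\epsilon_0>0$ such that, if $N\le N^*$ and $\nu(N)\le\epsilon_0m$, then for all $f\in\cf$,
$$\Pr(X_f>2^{-N+C_1m})\le\frac12-\frac14\,2^{-C_0\nu(N)}.$$
\end{lemma}
\begin{proof}
Write $Q=Q(N)\setminus\{\varnothing\}$ and $\nu=\nu(N)$. Let $u$ be uniform on $\ftwo^m\setminus\{0\}$ and independent of everything else. Then $\Pr(M_L\in\{0,u\})\le C_02^{-m}$ for $L\ne\varnothing$. Put
$$V=Q\cap W,\qquad V'=\{L\in Q\mid M_L\in\{0,u\}\}\supseteq V.$$
Let $B$ be the event that the family $(L^+)_{L\in V'}$ is linearly dependent. This includes the cases of an empty tail and of a repeated tail.

On $B$ there are distinct $L_1,\dots,L_r\in V'$ whose tails sum to $\varnothing$, with any $r-1$ of those tails independent. The sum $K=L_1+\dots+L_r$ has an empty tail and $M_K\in\{0,u\}$. Conditioning on $u$ and the rows with $\ell\le m$ shows that a given such family lies in $V'$ with probability $2^{(1-m)(r-1)}\Pr(M_K\in\{0,u\})$.

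If $K=\varnothing$ then $r\ge3$, and Lemma~\ref{lem:relations} allows at most $|Q|^{r-3}2^{1.92m}$ ordered families. If $K\ne\varnothing$ it allows at most $|Q|^{r-1}2^{(1-\epsilon)m}$. Each family has $r!$ orderings, so
\begin{equation}\label{eq:PB}
\Pr(B)\le4\cdot2^{-0.08m}\sum_{r\ge3}\frac{(2\nu)^{r-3}}{r!}+C_02^{-\epsilon m}\sum_{r\ge1}\frac{(2\nu)^{r-1}}{r!}\le(4+C_0)e^{2\nu}2^{-\epsilon m}.
\end{equation}

Next condition on $u$, on the rows with $\ell\le m$, and on the cosets $M_{j\ell}+\{0,u\}$ for $\ell>m$. This determines $V'$ and $B$, and it leaves one independent fair bit in each row with $\ell>m$. On $B^c$ the events $M_L=0$, for $L\in V'$, are therefore independent with probability $1/2$ each. By Jensen's inequality and $\e|V'|\le C_0\nu$,
$$\Pr(V=\varnothing,\,B^c)=\e(2^{-|V'|}\one\{B^c\})\ge2^{-C_0\nu}-\Pr(B).$$

On $B^c$ the members of $V$ are linearly independent, so $X'=\sum_{L\in V}S_L\hat f(L)$ is symmetric given $M$ and $u$. Hence
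$$\Pr(X'>0)\le\Pr(B)+\frac12\bigl(1-\Pr(B)-\Pr(V=\varnothing,B^c)\bigr)\le\frac12-\frac12\,2^{-C_0\nu}+\Pr(B).$$
By~\eqref{eq:PB}, $\Pr(B)\le2^{-C_0\nu}/4$ when $\epsilon_0$ is small enough. Finally $|X_f-X'|\le2^{-N+C_1m}$ by Lemma~\ref{lem:tail}.
\end{proof}

\section{Convergence rate of the median}\label{sec:upper}

For $k\in\natu\cup\{\infty\}$ define
$$\tau=\min\Bigl\{m,\frac k{4\lambda_s}\Bigr\},\qquad\Lambda=\min\Bigl\{m,\log_2\Bigl(2+\frac km\Bigr)\Bigr\},$$
and
$$\Phi=\Phi(m,k)=\lambda_s\tau(2m_0-\tau)+2\lambda_sm\log_2\Lambda.$$
The first term measures the gain from discarding outliers, and it equals $N_0$ for all $k\ge4\lambda_sm$. The second term measures the gain from symmetry.

\begin{theorem}\label{thm:upper}
For every $s\ge1$, uniformly in $k\in\natu\cup\{\infty\}$,
$$\sup_{f\in\cf}e_k(f)\le2^{-\Phi(m,k)+O(m)}.$$
\end{theorem}
\begin{proof}
By~\eqref{eq:nu3} there is a constant $C_2$ such that $N_1=N_0+2\lambda_sm\log_2\Lambda-C_2m$ satisfies $\nu(N_1)\le\Lambda\min\{\epsilon_0,1/(4C_0)\}$. We have $0<N_1\le N^*$. Also $\Phi\le N_1+O(m)$, because $\tau(2m_0-\tau)\le m_0^2$. For $N\le N_1$, inequality~\eqref{eq:union} and Lemma~\ref{lem:symmetry} give
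\begin{equation}\label{eq:p}
p:=\Pr(X_f>2^{-N+C_1m})\le\min\Bigl\{C_0\nu(N),\ \frac12-\frac14\,2^{-\Lambda/4}\Bigr\}.
\end{equation}
The same holds for $-f$. Taking $N=N_1$, every median of $X_f$ has absolute value at most $2^{-N_1+C_1m}$. This settles $k=\infty$.

Now let $k<\infty$ and $k_0=4\lambda_s\tau$, so that $k_0\le\min(k,m)$. The sample median exceeds a level only if at least $k$ replicates do. Since $p\le1/2$,
\begin{align*}
\Pr(\hat\mu^{(k)}-\mu>2^{-N+C_1m})&\le4^{k-1}p^k(1-p)^{k-1}\le\bigl(4p(1-p)\bigr)^k\\
&\le\bigl(4C_0\nu(N)\bigr)^{k_0}\exp\bigl(-(k-k_0)2^{-\Lambda/2}/4\bigr).
\end{align*}
The last step uses the first bound in~\eqref{eq:p} with exponent $k_0$ and the second with exponent $k-k_0$. By~\eqref{eq:nu2} and $\tau\log(m/\tau)\le m$,
$$\bigl(4C_0\nu(N)\bigr)^{k_0}\le4^{N-\lambda_s\tau(2m_0-\tau)+O(m)}.$$
Because $k-k_0\ge m(2^\Lambda-3)$, the exponential factor is at most
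$$\exp\bigl(-m(2^{\Lambda/2}-3)/4\bigr)\le4^{-2\lambda_sm\log_2\Lambda+O(m)}.$$
Treating $-f$ in the same way, we obtain
$$\Pr(|\hat\mu^{(k)}-\mu|>2^{-N+C_1m})\le4^{N-\Phi+O(m)}\qquad(N\le N_1).$$
By Lemma~\ref{lem:tail} the error never exceeds $2^{1+C_1m}$. Splitting its range at the $O(m^2)$ relevant levels $N=N_1,N_1-1,\dots$ gives
$$e_k(f)^2\le4^{-N_1+C_1m}+O(m^2)\,4^{-\Phi+O(m)}\le4^{-\Phi+O(m)}.\qedhere$$
\end{proof}

The next two corollaries are the cases $k=\infty$ and $\tau=m$.

\begin{corollary}\label{cor:median}
For $f\in\cf$,
$$|\med(\hat\mu)-\mu|\le2^{-\lambda_sm^2+(2s\gamma-3)\lambda_sm\log_2m+O(m)}.$$
In particular, if $f$ is analytic on $[0,1]$ and $c_*=3\log(2)/\pi^2$, then, with a constant depending on $f$,
$$|\med(\hat\mu)-\mu|\le n^{-c_*(\log n+\log\log n)+O(1)}=o(n^{-c_*\log n}).$$
\end{corollary}

\begin{corollary}
For $f\in\cf$ and $k\ge4\lambda m/s$,
$$e_k(f)\le2^{-\lambda_sm^2+(2s\gamma-1)\lambda_sm\log_2m+O(m)}.$$
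\end{corollary}

\begin{remark}
Changing all digits after the $E$'th moves each estimate, and so each median, by at most $s\alpha2^{-E}$. Theorem~\ref{thm:upper} therefore holds for any precision $E\ge\Phi$.
\end{remark}

\section{Sharpness in one dimension}\label{sec:lower}

In this section $s=1$. We regard $L$ as a subset of $\natu$ and write $M_\ell$ and $S_\ell$ for $L=\{\ell\}$. The first $m$ rows are linearly independent, so no nonempty subset of $[m]$ is in $W$. It follows that
\begin{equation}\label{eq:joint}
\Pr(L_1,\dots,L_r\in W)\le2^{-mr}\quad\text{for linearly independent }L_1,\dots,L_r.
\end{equation}
Indeed the probability is $2^{-mr}$ if the tails are independent, and zero otherwise.

Our test functions are
$$f_\phi(x)=\frac{\pi h}2\cos(2\pi hx+\phi),\qquad h=2^v+1.$$
We have $(2\pi h/\alpha)^r/(r!)^\gamma\le\exp(\gamma(2\pi h/\alpha)^{1/\gamma})=2^{O(m)}$ for all $r$. So $2^{-Cm}(f_\phi+g)\in\cf$ whenever $g$ is a polynomial of degree at most two with $|g'|,|g''|\le1$ on $[0,1]$. The factor $2^{-Cm}$ does not affect our bounds and we omit it. Where $\phi$ has not been fixed, it is uniform on $[0,2\pi]$ and independent of $(M,D)$.

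Let $\theta_\ell=\pi h2^{-\ell}$, let $z_\ell=\ii\tan\theta_\ell$ for $\ell\ge2$, and let $z_L=\prod_{\ell\in L}z_\ell$. For $R\subseteq\natu\setminus\{1\}$ and $u\in\ftwo^m$ define
$$G_R(u)=\sum_{L\subseteq R,\ M_L=u}S_Lz_L,\qquad Y=G_{\natu\setminus\{1\}}(M_1).$$
If $\sigma_\ell$ is $-1$ raised to digit $\ell$ of $x$, then $1/2-x=\sum_\ell\sigma_\ell2^{-\ell-1}$. As $h$ is odd, Vi\`ete's product gives
$$e^{2\pi\ii h(1/2-x)}=\prod_{\ell\ge1}e^{\ii\theta_\ell\sigma_\ell}=\frac{2\ii}{\pi h}\,\sigma_1\prod_{\ell\ge2}(1+z_\ell\sigma_\ell).$$
Expanding the product and averaging over the net,
\begin{equation}\label{eq:cos}
X_{f_\phi}=|Y|\cos(\phi+\phi_0),
\end{equation}
where $\phi_0$ depends only on $(M,D)$.

For $0\le\phi_1\le\phi_2\le\pi$ we have $\cos\phi_1-\cos\phi_2\ge2(\phi_2-\phi_1)^2/\pi^2$. So $\cos\phi$ lies in an interval of length $y$ with probability at most $\sqrt{y/2}$. Hence for real $A$ and $\xi>0$,
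\begin{equation}\label{eq:arcsine}
\Pr(|A+X_{f_\phi}|\le\xi\mid M,D)\le\sqrt{2\xi/\max(|A|,|Y|)}.
\end{equation}
Here we used that the event forces $|Y|\ge|A|/2$ when $|A|>2\xi$.

We also need the size of $z_L$. For $\ell\ge v+3$ we have $\theta_\ell<\pi/4$, and so
\begin{equation}\label{eq:z}
2^{v-\ell}\le|z_\ell|\le6\cdot2^{v-\ell}.
\end{equation}
For $2\le\ell\le v+2$, the angle $\theta_\ell$ is at least $\pi2^{-\ell}$ from every multiple of $\pi/2$, so $2^{-\ell}\le|z_\ell|\le2^\ell$. Thus $2^{-w(L)-O(v^2)}\le|z_L|\le6^{|L|}2^{-w(L)+O(v^2)}$. After enlarging $C_1$, inequality~\eqref{eq:tail} holds for the $z_L$, and $|z_L|\ge2^{-w(L)-C_1m}$.

Suppose that $N+3C_1m\le m^2$. Call $L\subseteq R$ \emph{$N$-isolated in $R$} if $L\in Q(N)$ and no other $L'\subseteq R$ in $Q(N+3C_1m)$ has $M_{L'}=M_L$. For such $L$,
\begin{equation}\label{eq:isolated}
|G_R(M_L)|\ge2^{-N-C_1m}-2^{-N-2C_1m}\ge2^{-N-2C_1m}.
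\end{equation}

The three lemmas below handle small, intermediate and very large $k$. The first shows that~\eqref{eq:union} is essentially attained.

\begin{lemma}\label{lem:outlier}
There is a constant $C$ such that for $0\le y\le m_0-C$,
$$\Pr(|Y|\ge2^{-\lambda y^2-Cm})\ge2^{y-m_0}/C.$$
\end{lemma}
\begin{proof}
Put $N=\lambda y^2+m+1$. By~\eqref{eq:nu3}, $\nu(N+3C_1m)\le1/2$ if $C$ is large. Deleting $1$ and inserting $m+1$ maps $Q(\lambda y^2)$ into $Q(N)$, at most four to one. For $L$ in the image, $\Pr(M_L=M_1)=2^{-m}$. For any other $L'\not\ni1$, \eqref{eq:joint} gives $\Pr(M_L=M_{L'}=M_1)\le4^{-m}$. So with probability at least $2^{-m-1}$, the set $L$ has $M_L=M_1$ and is $N$-isolated in $\natu\setminus\{1\}$. These events are disjoint, and their union has probability at least $\nu(\lambda y^2)/8$. Now apply~\eqref{eq:nu1} and~\eqref{eq:isolated}.
\end{proof}

\begin{lemma}\label{lem:smallball}
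There is a constant $C_3$ with the following property. For $1\le\rho\le3m$ put $T_\rho=2^{-N_0-2\lambda m\log_2\rho-C_3m}$. Then for every polynomial $g$,
$$\Pr(|X_{f_\phi}+X_g|\le T_\rho)\le2^{-\rho}.$$
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:smallball}.
\end{proof}

The case $\rho=1$ gives the claim about a single estimate in the introduction. A small ball bound alone says nothing about the population median, since the error might be symmetric. The last lemma breaks the symmetry.

\begin{lemma}\label{lem:bias}
There are a fixed $\phi$ and a quadratic $g$ with $|g'|,|g''|\le1$ on $[0,1]$ such that $\Pr(X_{f_\phi+g}>T_{3m})>1/2$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:bias}.
\end{proof}

\begin{theorem}\label{thm:lower}
For $s=1$, uniformly in $k\in\natu\cup\{\infty\}$,
$$\sup_{f\in\cf}e_k(f)=2^{-\Phi(m,k)+O(m)}.$$
\end{theorem}
\begin{proof}
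In view of Theorem~\ref{thm:upper} we need only the lower bound.

First let $k\le4\lambda m$, so that $k=4\lambda\tau$. Apply Lemma~\ref{lem:outlier} with $y=\min(\tau,m_0-C)=\tau+O(\log m)$. The cosine in~\eqref{eq:cos} is at least $1/2$ with probability $1/3$. So for some fixed $\phi$ we have $X_{f_\phi}\ge2^{-\lambda y^2-Cm-1}$ with probability at least $2^{y-m_0}/(3C)$. If the first $k$ replicates have errors that large, then so does the sample median. Therefore
$$e_k(f_\phi)^2\ge4^{-\lambda y^2-2\lambda\tau(m_0-y)-O(m)}=4^{-\lambda\tau(2m_0-\tau)-\lambda(y-\tau)^2-O(m)}\ge4^{-\Phi-O(m)}.$$

Next let $4\lambda m<k\le m2^m$. Then $k\le m2^\Lambda$ and $T_\Lambda=2^{-\Phi-C_3m}$. By Lemma~\ref{lem:smallball}, some fixed $\phi$ has $\Pr(|X_{f_\phi}|\le T_\Lambda)\le2^{-\Lambda}\le1/2$. All of the replicates then have absolute error above $T_\Lambda$ with probability at least $(1-2^{-\Lambda})^{2k}\ge16^{-m}$. The sample median is one of them, so $e_k(f_\phi)\ge4^{-m}T_\Lambda$.

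Finally let $m2^m<k\le\infty$. Then $T_{3m}=2^{-\Phi-O(m)}$. For the function in Lemma~\ref{lem:bias}, every population median has an error above $T_{3m}$, and a sample median has one with probability at least $1/2$.
\end{proof}

\begin{corollary}
For $s=1$, the first bound in Corollary~\ref{cor:median} is the worst case order over $\cf$. Moreover $\sup_{f\in\cf}e_k(f)=n^{-(c_*+o(1))\log n}$ if and only if $\liminf_{m\to\infty}k/m\ge4\lambda$.
\end{corollary}
\begin{proof}
The first claim is the case $k=\infty$. For the second, $\Phi=\lambda m^2-\lambda(m-\tau)^2+O(m\log m)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bshouty(2026)]{bsho} Bshouty, N.~H. (2026). A note on second-order expected maximum-load bounds for binary linear hashing. arXiv:2605.18335.
\bibitem[Goda et~al.(2024)]{gsm} Goda, T., Suzuki, K., and Matsumoto, M. (2024). A universal median quasi-Monte Carlo integration. \emph{SIAM J. Numer. Anal.}, 62.
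\bibitem[Matou\v{s}ek(1998)]{mato} Matou\v{s}ek, J. (1998). On the $L_2$-discrepancy for anchored boxes. \emph{J. Complexity}, 14.
\bibitem[Pan(2025)]{pan} Pan, Z. (2025). Quasi-Monte Carlo confidence intervals using quantiles of randomized nets. arXiv:2504.19138.
\bibitem[Pan and Owen(2023)]{po1} Pan, Z. and Owen, A.~B. (2023). Super-polynomial accuracy of one dimensional randomized nets using the median of means. \emph{Math. Comp.}, 92. arXiv:2111.12676.
\bibitem[Pan and Owen(2024)]{po2} Pan, Z. and Owen, A.~B. (2024). Super-polynomial accuracy of multidimensional randomized nets using the median-of-means. \emph{Math. Comp.}, 93. Numbering as in arXiv:2208.05078.
\bibitem[Saglam(2026)]{sagl} Saglam, M. (2026). Linear codes exceeding the Gilbert--Varshamov bound. arXiv:2612.08065.
\bibitem[Suzuki(2017)]{suzu} Suzuki, K. (2017). Super-polynomial convergence and tractability of multivariate integration for infinitely times differentiable functions. \emph{J. Complexity}, 39.
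\bibitem[Yoshiki(2017)]{yosh} Yoshiki, T. (2017). Bounds on Walsh coefficients by dyadic difference and a new Koksma--Hlawka type inequality for quasi-Monte Carlo integration. \emph{Hiroshima Math. J.}, 47.
\bibitem[Yuan and Zhu(2026)]{yz} Yuan, C. and Zhu, R. (2026). A $\Theta(n)$-multiplicative improvement of the Gilbert--Varshamov bound for linear and quantum codes. arXiv:2611.16447.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:relations}}\label{app:relations}

For $\beta>0$, the number of triples is at most $e^{3\beta N^*}$ times the sum of $e^{-\beta(w(L_1)+w(L_2)+w(L_3))}$ over all triples with sum $K$. That sum factors over the positions $(j,\ell)$. With $y=e^{-\beta\max(\ell-v,0)}$, the factor is $1+3y^2$ outside $K$ and $3y+y^3$ inside $K$. The former is the larger, by $(1-y)^3$. Comparing a sum with an integral, the count is at most
$$4^{sv}\exp\Bigl(3\beta N^*+\frac s{2\beta}\int_0^\infty\log(1+3e^{-x})\rd x\Bigr).$$
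By the inversion formula for the dilogarithm, the integral is
$$-\mathrm{Li}_2(-3)=\frac{\pi^2}6+\frac{\log(3)^2}2+\mathrm{Li}_2\Bigl(-\frac13\Bigr)\le\frac{\pi^2}6+\frac{\log(3)^2}2-\frac13+\frac1{36}<2.$$
Taking $\beta=\sqrt{s/(3N^*)}$ gives the bound $4^{sv}\exp(2\sqrt{3sN^*})=2^{(6/\pi+o(1))m}$, and $6/\pi<1.91$.

A member of $Q(N)$ with a given tail is determined by its intersection with $[s]\times[m]$, which is also in $Q(N)$. By the same method the number of these is at most
$$2^{sv}\exp\Bigl(\beta N^*+\frac s\beta\int_0^{\beta m}\log(1+e^{-x})\rd x\Bigr).$$
Take $\beta=\log(2)/(2\lambda_sm)$. The first term in the exponent is $(1/2+o(1))m\log2$. The second would be $(m/2)\log2$ if the integral ran to infinity, where it equals $\pi^2/12$. Since $\beta m$ is a constant, the second term is smaller than that by a fixed factor. This proves the second claim. \qed

\section{Proof of Lemma~\ref{lem:smallball}}\label{app:smallball}

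We set aside a block of rows, of size proportional to $\rho$. The other rows make $G_R$ large on a positive fraction of $\ftwo^m$. The block then contributes many terms of very different sizes to $Y$, and those can cancel for at most one choice of their signs.

Let $d=200$ and $\eta=2^{-802}$. By~\eqref{eq:nu3} we can choose $N'=N_0-Cm$ with $\nu(N')\le\eta$. Put $N=N'-3C_1m$. Then $N=\lambda y^2$ with $y=m_0-O(1)$, so~\eqref{eq:nu1} gives $\nu(N)\ge c_1$ for a constant $c_1>0$. Define
$$c_2=2^{-2d-3}c_1,\qquad b=\lceil360\rho/c_2\rceil,\qquad a=\lceil2\lambda m\log_2(\Gamma b)\rceil,$$
where $\Gamma\ge16$ is a large constant that is chosen last. Note that $b=O(m)$ and $a>m$. Let
$$\cb=\{v+a+3,\dots,v+a+b+2\},\qquad R=\natu\setminus(\{1\}\cup\cb),\qquad T=2^{-N'-a-b-5}.$$
We will show that
\begin{equation}\label{eq:goal}
\Pr(|Y|\le T)\le2^{-\rho-1}.
\end{equation}
That is enough. For a large $C_3$ we have $T_\rho\le2^{-8m}T$, and then on $|Y|>T$ inequality~\eqref{eq:arcsine} bounds the conditional probability in the lemma by $\sqrt2\cdot2^{-4m}\le2^{-\rho-1}$.

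\subsection*{Step 1: the rows outside the block}

We claim that, with probability at least $1-2^{1-6m}$,
\begin{equation}\label{eq:cover}
|G_R(u)|\ge2^{-N'}\quad\text{for at least $c_22^m$ values of }u.
\end{equation}
Let $\ca=\{L\in Q(N)\mid L\subseteq R\}$. Half of the members of $Q(N)$ contain $1$. By~\eqref{eq:nu3}, at most $b|Q(N-a)|\le C2^m/\Gamma$ of them meet $\cb$. So $|\ca|\ge c_12^m/4$ when $\Gamma$ is large. For nonempty $K\subseteq R$ put
$$p(K)=|\{L\in\ca\mid L+K\in Q(N')\}|/|\ca|.$$
Then $\sum_Kp(K)\le|Q(N')|\le\eta2^m$. The quantity $|\ca|^2\sum_Kp(K)^2$ counts the $(L_1,L_2,K)$ with $L_i\in\ca$ and $L_i+K\in Q(N')$. For fixed $L_1$, the triple $(L_2,L_1+K,L_2+K)$ has sum $L_1$ and determines $(L_2,K)$. Lemma~\ref{lem:relations} therefore gives
$$\sum_Kp(K)^2\le2^{1.92m}/|\ca|\le2^{0.93m}.$$

Call $K$ \emph{popular} if $p(K)>2^{-m/50}$. There are at most $2^{0.97m}$ popular sets. By~\eqref{eq:joint}, the probability that $W$ contains $d$ linearly independent ones is at most $2^{-0.03dm}=2^{-6m}$.

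Let $\Sigma$ be the sum of $p(K)$ over the unpopular $K\in W$. We bound it by counting independent tuples, a standard method in linear hashing; see for example \cite{bsho}. Put $r=\lceil m/100\rceil$ and sum $p(K_1)\cdots p(K_r)$ over the linearly independent ordered $r$-tuples of unpopular sets in $W$. By~\eqref{eq:joint} this sum has mean at most $\eta^r$. It is at least $\max(\Sigma-2^{r-m/50},0)^r$, because each successive choice excludes fewer than $2^r$ sets. As $2^{r-m/50}\le2^{-d-2}$, Markov's inequality gives
$$\Pr(\Sigma>2^{-d-1})\le(2^{d+2}\eta)^r\le2^{-6m}.$$

Suppose that neither of these two bad events occurs. The popular sets in $W$ span a space of dimension below $d$. The pivots of an echelon basis of that space form a set $P\subset R$, with $|P|\le d$, that meets each of them. Since $\ca$ is closed under taking subsets, at least $2^{-d}|\ca|$ of its members avoid $P$.

If such a member $L$ is not $N$-isolated in $R\setminus P$, then $L+K\in Q(N')$ for some nonempty $K\subseteq R\setminus P$ in $W$, and this $K$ must be unpopular. That accounts for at most $\Sigma|\ca|$ members. So at least $2^{-d-1}|\ca|$ members are $N$-isolated in $R\setminus P$. They have distinct vectors $M_L$, at each of which $|G_{R\setminus P}|\ge2^{-N-2C_1m}$ by~\eqref{eq:isolated}.

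It remains to restore the rows in $P$. For $\ell\notin R'$ we have $G_{R'\cup\{\ell\}}(u)=G_{R'}(u)+S_\ell z_\ell G_{R'}(u+M_\ell)$. Because $z_\ell$ is purely imaginary,
$$|G_{R'\cup\{\ell\}}(u)|^2+|G_{R'\cup\{\ell\}}(u+M_\ell)|^2=(1+|z_\ell|^2)\bigl(|G_{R'}(u)|^2+|G_{R'}(u+M_\ell)|^2\bigr).$$
So restoring one row costs at most a factor of two in the lower bound and a factor of two in the number of $u$ where it holds. Since $2^{-2d-1}|\ca|\ge c_22^m$ and $N+2C_1m+d\le N'$, this proves~\eqref{eq:cover}.

\subsection*{Step 2: few rows of the block interact}

From now on, condition on all rows and shift bits outside $\cb$, and assume~\eqref{eq:cover}. We have
$$Y=\sum_{J\subseteq\cb}S_JY_J,\qquad Y_J=z_JG_R(M_1+M_J).$$
By~\eqref{eq:z}, $2^{-a-b-2}\le|z_\ell|\le2^{-a}$ for $\ell\in\cb$. Call $J$ \emph{large} if $|J|\ge2$ and $|Y_J|>2^{-b}T$. By~\eqref{eq:tail} this requires $M_1+M_J=M_L$ for some $L\subseteq R$ with
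$$w(L)\le N'-(|J|-1)a+2b+5+C_1m.$$
The vector $M_J$ is uniform. So by~\eqref{eq:nu3}, $J$ is large with probability $p_J\le C(\Gamma b)^{1-|J|}$, where $C$ does not depend on $\Gamma$. For large $\Gamma$,
$$\sum_{|J|\ge2}e^{|J|}p_J\le Ceb\sum_{i\ge1}(e/\Gamma)^i\le c_2b/24.$$

Let $\cb'$ be the union of the large sets. In a minimal family of large sets with union $\cb'$, each member has an element that is in no other member. Such a family is linearly independent, and the members of a fixed linearly independent family are large independently. Summing over those families,
$$\e\,e^{|\cb'|}\le\prod_{|J|\ge2}(1+e^{|J|}p_J)\le e^{c_2b/24}.$$
Hence $\Pr(|\cb'|\ge c_2b/12)\le e^{-c_2b/24}\le2^{-5\rho}$.

\subsection*{Step 3: the rows of the block occupy many scales}

If $\ell\in\cb$ has $|G_R(M_1+M_\ell)|\ge2^{-N'}$, give it the \emph{level} $i=\lfloor\log_2|G_R(M_1+M_\ell)|\rfloor-\ell$. Other rows get no level. For a row of level $i$,
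\begin{equation}\label{eq:level}
|Y_{\{\ell\}}|\ge8T\qquad\text{and}\qquad2^{v+i}\le|Y_{\{\ell\}}|<12\cdot2^{v+i}.
\end{equation}
The levels are independent. By~\eqref{eq:cover} there is a measure $\omega$ on the integers, of mass at least $c_2$, such that row $\ell$ has level $i$ with probability $\omega(i+\ell)$.

Let $I$ be the set of levels that occur. Reveal the rows in order, and let $q_\ell$ be the conditional probability that row $\ell$ produces a new level. Then
$$\sum_{\ell\in\cb}q_\ell\ge c_2b-\sum_{i\in I}\sum_{\ell\in\cb}\omega(i+\ell)\ge c_2b-|I|.$$
A Bernoulli variable $\zeta$ with mean $q$ has $\e\,e^{-\zeta}\le e^{-q/2}$. Successive conditioning thus gives $\e\exp(-|I|+\sum_\ell q_\ell/2)\le1$. It follows that $\e\,e^{-3|I|/2}\le e^{-c_2b/2}$, and so $\Pr(|I|\le c_2b/6)\le e^{-c_2b/4}\le2^{-5\rho}$.

\subsection*{Step 4: the signs}

Now condition on the rows in $\cb$ too, and assume that $|I|>c_2b/6$ and $|\cb'|<c_2b/12$. Pick one row for each level, discard those in $\cb'$, and keep every sixth of the rest in order of level. This leaves a set $\cb''$ of at least $c_2b/72\ge5\rho$ rows. By~\eqref{eq:level} their values $|Y_{\{\ell\}}|$ are at least $8T$, and any two of them differ by a factor above $4$.

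Fix the signs outside $\cb''$. No large set meets $\cb''$, so $Y$ is within $T$ of a constant plus $\sum_{\ell\in\cb''}S_\ell Y_{\{\ell\}}$. Different choices of the signs give values of this sum that are at least $2(1-1/3)8T>4T$ apart. So at most one choice has $|Y|\le T$, and its probability is at most $2^{-5\rho}$.

Altogether $\Pr(|Y|\le T)\le2^{1-6m}+3\cdot2^{-5\rho}\le2^{-\rho-1}$, which is~\eqref{eq:goal}. \qed

\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

We construct a quadratic whose error cancels on an event of probability $4^{-m-1}$. On that event a small linear term decides the sign of the error, always in the same direction. Put $\kappa=1/(5\cdot2^{m+2})$, $\delta=2^{-7m}$ and
$$g_1(x)=\tfrac12-x,\qquad g_2=\tfrac12g_1^2-\kappa g_1,\qquad U=X_{f_\phi}+X_{g_2},\qquad Z=\delta X_{g_1}.$$
Then $Z\pm U$ are the errors for $\delta g_1\pm(f_\phi+g_2)$. Both functions have the form in the lemma, because $-f_\phi=f_{\phi+\pi}$. For all real $Z$ and $U$,
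$$\one\{Z+U>0\}+\one\{Z-U>0\}\ge1+\one\{Z>|U|\}-\one\{Z\le-|U|\}.$$
Lemma~\ref{lem:smallball} gives $\Pr(|Z\pm U|\le T_{3m})\le8^{-m}$. Therefore
\begin{equation}\label{eq:two}
\sum_\pm\Pr(Z\pm U>T_{3m})\ge1+\Pr(Z>|U|)-\Pr(Z\le-|U|)-2\cdot8^{-m}.
\end{equation}
It suffices to show that the right side exceeds one. Then one of the two terms on the left exceeds $1/2$, and it does so for some fixed $\phi$.

With $y_\ell=S_\ell2^{-\ell-1}$, the expansion of $1/2-x$ gives
$$X_{g_1}=\sum_{\{j\}\in W}y_j,\qquad X_{g_2}=\sum_{\{i,i'\}\in W,\ i<i'}y_iy_{i'}-\kappa\sum_{\{j\}\in W}y_j.$$
Call a singleton or pair \emph{short} if it is contained in $[2m^2]$. The other terms of $X_{g_2}$ total at most $2^{-2m^2}$ in absolute value. Let $H$ be the event that the short sets in $W$ span a space of dimension at most two. By~\eqref{eq:joint}, $\Pr(H^c)=O(m^{12}8^{-m})$. Let
$$\mathcal E=\{M_{m+1}=M_{m+3}=0,\ S_{m+1}=S_{m+3}=1\},\qquad\Pr(\mathcal E)=4^{-m-1}.$$

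\subsection*{A lower bound for $\Pr(Z>|U|)$}

On $\mathcal E$,
$$X_{g_1}\ge2^{-m-2}+2^{-m-4}-2^{-m-3}-\sum_{j\ge m+4}2^{-j-1}=2^{-m-3},$$
so $Z\ge2^{-8m-3}$. On $\mathcal E\cap H$ the short sets in $W$ are $\{m+1\}$, $\{m+3\}$ and their union. They contribute $2^{-2m-6}-5\kappa2^{-m-4}=0$ to $X_{g_2}$, so $|X_{g_2}|\le2^{-2m^2}$.

By~\eqref{eq:tail}, $|Y|\le2^{-9m}$ unless $L\cup\{1\}\in W$ for some $L\in Q((C_1+9)m)$. There are $2^{O(\sqrt m)}$ such $L$ by~\eqref{eq:nu1}. For each of them the sets $L\cup\{1\}$, $\{m+1\}$ and $\{m+3\}$ are linearly independent. Using~\eqref{eq:joint} we conclude that
\begin{equation}\label{eq:plus}
\Pr(Z>|U|)\ge4^{-m-1}-2^{O(\sqrt m)}8^{-m}.
\end{equation}

\subsection*{An upper bound for $\Pr(Z\le-|U|)$}

Let $j$ be the first index with $M_j=0$. It exceeds $m$ and is finite almost surely. If $Z\le-|U|$, then $\mathcal E$ fails and $|U|\le\delta2^{-j}$. When $j>m^2$ this implies $|U|\le T_{3m}$, which has probability at most $8^{-m}$.

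Suppose instead that $j\le m^2$, that $H$ holds and that $\mathcal E$ fails. Write the contribution of the short sets to $X_{g_2}$ as $-\kappa y_j\Delta$. There are three possibilities for the short sets in $W$.
\begin{enumerate}
\item The only one is $\{j\}$. Then $\Delta=1$.
\item They are $\{j\}$ and a pair disjoint from it. Then $\Delta=1\pm5\cdot2^r$ for some integer $r$, so $|\Delta|\ge1/4$.
\item They are $\{j\}$, $\{i\}$ and $\{i,j\}$ with $i>j$. Then
$$\Delta=1+\frac{y_i}{y_j}-\frac{y_i}\kappa=y_i\bigl(S_i2^{i+1}+S_j2^{j+1}-5\cdot2^{m+2}\bigr).$$
If $i\ge m+6$, the first form gives $|\Delta|\ge1-1/2-5/32$. If $i\le m+5$, we use the second. The bracket is a multiple of $2^{m+2}$. For it to vanish, divisibility by powers of $2$ forces $j=m+1$, and then $S_j+S_i2^{i-j}=5$ forces $i=m+3$ and $S_i=S_j=1$. That is the event $\mathcal E$. So $|\Delta|\ge2^{m+2}|y_i|\ge1/16$.
\end{enumerate}
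In every case $|X_{g_2}|\ge\kappa|y_j|/16-2^{-2m^2}\ge2^{-j-m-11}$. By~\eqref{eq:arcsine}, the conditional probability that $|U|\le\delta2^{-j}$ is then at most $\sqrt{2^{m+12}\delta}=64\cdot8^{-m}$. Hence
$$\Pr(Z\le-|U|)\le8^{-m}+\Pr(H^c)+64\cdot8^{-m}=O(m^{12}8^{-m}).$$
Together with~\eqref{eq:plus}, this shows that the right side of~\eqref{eq:two} is at least $1+4^{-m-1}-o(4^{-m})$, which exceeds one. \qed

\end{document}
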